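# The Limits of the Gram–Schmidt Walk: Robustness Tuning under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cytrynbaum (2026) balances additive and bivariate working models with a Matérn-kernel Gram–Schmidt walk. He proves a polynomial rate of convergence to the restricted efficiency target when the robustness parameter $\varphi$ tends to one, and conjectures that $\varphi$ could be held fixed. We show that fixing $\varphi$ destroys the rate. In any fixed dimension above the order of the working model, there is a covariate density, bounded above and below, under which the worst-case gap is at least of order $1/\log^2n$. Over classes allowing this density, the best tuning bounded away from zero attains $n^{-2\alpha/(2+\alpha)}$ up to logarithms. Here $n^{-\alpha}$ is the guarantee under correct specification, and the earlier guarantee under misspecification was $n^{-\alpha/2}$. The qualitative part of the conjecture is true: under fixed density bounds, a fixed $\varphi$ reaches the target throughout the original range of dimensions. With mass points in the covariates even this fails, and the additive design can be asymptotically worse than coin flips.

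## 1 Introduction

An experimenter with many covariates must choose which functions of them to balance, and the choice will usually miss part of the outcome model. The Gram–Schmidt walk (GSW) design of Harshaw et al. (2024) manages this risk through a robustness parameter $\varphi\in(0,1)$. Smaller values give tighter balance. In exchange, the standard guarantee multiplies the unmodeled variance by $1/\varphi$.

Cytrynbaum (2026) uses kernelized GSW to balance a nonparametric class $\mathcal G$ of main effects or bivariate interactions. Write $\mathcal V_n$ for the excess of the normalized variance over the semiparametric bound, and $\Delta$ for the contribution of outcome variation outside $\mathcal G$. For interactions of order $k$, smoothness $s$ and $\alpha=\min(2s/k,1)$, he proves
$$\mathcal V_n\le\Delta+C\,(d^k\log n/n)^{\alpha/2}\tag{1.1}$$
along a sequence $\varphi_n\to1$. His empirical application instead uses $\varphi=0.03$, where the guarantee allows a 33-fold inflation of $\Delta$. After his Theorem 5.3, he conjectures that the need for $\varphi_n\to1$ comes from the analysis and not from the design.

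The conjecture can be read as a claim about the rate in (1.1), or as a claim about the limit $\Delta$. We disprove the first reading and prove the second.

1. Section 3 gives a lower bound on the worst-case gap $\mathcal V_n-\Delta$. It holds for fixed $d>k$, sufficiently wide density bounds, and every tuning bounded away from zero. For fixed $\varphi$ the gap is at least of order $1/\log^2n$, whatever the smoothness $s$.

2. Section 4 proves an oracle inequality in which the inflation is quadratic in $1-\varphi$, provided $1-\varphi$ is at most a small multiple of $1/\log n$. Retuning then raises the exponent in (1.1) to $2\alpha/(2+\alpha)$ when $d^k$ is polynomially smaller than $n$. In the setting of Section 3 this exponent is optimal for the design. For $s\ge k/2$ it is $2/3$ in place of $1/2$.

3. Section 5 shows that, under fixed density bounds, every fixed $\varphi$ gives $\mathcal V_n\le\Delta+o(1)$ uniformly when $d^k\log n=o(n)$. It also gives one fixed law with zero-inflated covariates under which the additive design is asymptotically worse than independent assignment.

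One mechanism explains these results. The walk runs a sequence of implicit ridge regressions, and each regression downweights units of high leverage. When leverage varies across the population, the walk removes a weighted projection of the outcome model and leaves more than $\Delta$ behind. For the Matérn kernels in question, a nonuniform density produces leverage differences of order $(1-\varphi)/\log n$. A mass point produces differences that do not vanish.

### 1.1 Related Literature

The walk and the orthogonality between its phases are due to Bansal et al. (2019). Harshaw et al. (2024) prove the covariance bound behind the factor $1/\varphi$, and Harshaw (2021) extends it to kernels.

The closest earlier result is that of Chatterjee, Dey and Goswami (2023). For linear covariates in a finite population, under regularity conditions, they show that the limiting variance does not depend on $\varphi$. We borrow their idea of comparing the walk with a skeletal process that removes one unit at a time. Their argument uses a well-conditioned covariate matrix, which the kernels studied here do not provide. Sections 3 and 5 show that dependence on $\varphi$ then returns.

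That the high-frequency part of a kernel acts as an extra ridge is known from work on interpolation (Liang and Rakhlin, 2020; Haas et al., 2023). Leverage-driven bias in inverse Gram matrices appears in sketching (Dereziński et al., 2021). Our contribution is to establish the effect of these phenomena on the variance of a design.

## 2 Setup

Units $(\psi_i,Y_i(0),Y_i(1))$, $i\in[n]$, are iid from $P$, with $\psi_i\in[0,1]^d$ and square-integrable outcomes. Let $m(\psi)=E[(Y(0)+Y(1))/2\mid\psi]$, and let $\|\cdot\|$ be the $L^2(P_\psi)$ norm. We identify a function with its vector of sample values.

Consider assignments $Z\in\{\pm1\}^n$ that, given the covariates, have mean zero and are independent of the outcomes. By Proposition 2.3 of Cytrynbaum (2026), the excess variance of the Horvitz–Thompson estimator is
$$\mathcal V_n=\frac4nE(Z'm)^2 .$$
Independent coin flips give $\mathcal V_n=4\|m\|^2$. All our examples take $Y(0)=Y(1)=m(\psi)$.

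**The design.** Let $K$ be a continuous positive semidefinite kernel with $K(x,x)\le2$. Put
$$\kappa=\frac{1-\varphi}{\varphi},\qquad \Gamma=I+\frac\kappa2[K(\psi_i,\psi_j)]_{i,j}.$$
This is Cytrynbaum's input matrix divided by $\varphi$, which does not change the walk.

The walk starts at $z=0$, and a unit is *active* while $|z_i|<1$. A pivot $p$ is drawn uniformly from the active units and kept until it becomes inactive. Each step follows the direction $u$ that minimizes $u'\Gamma u$ among vectors supported on the active units with $u_p=1$. The walk moves to one of the two ends of this line in $[-1,1]^n$, with probabilities that give the step mean zero. The final point is $Z$.

**Working models.** Fix $k\in\{1,2\}$ and $c>0$. Let $\mathcal B$ be the collection of $k$-element *blocks* $b\subseteq[d]$. Let $\pi$ be the Gamma law with shape $\nu=c/\log n$ and unit scale. Writing the Matérn kernel as a Gaussian scale mixture, Cytrynbaum's design kernel is
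$$K_n(x,y)=1+\frac1{|\mathcal B|}\sum_{b\in\mathcal B}\int_0^\infty e^{-|x_b-y_b|^2/4t}\,\pi(dt).\tag{2.1}$$

For any kernel, let $\mathcal G$ be the $L^2(P_\psi)$ closure of its reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. Let $m_{\mathcal G}$ be the projection of $m$ on $\mathcal G$, and set $\Delta=4\|m-m_{\mathcal G}\|^2$. For $K_n$, the space $\mathcal G$ is the closed span of the functions of $k$ coordinates.

**Assumption 2.1.** The covariates have a density with $0<\underline p\le p\le\overline p<\infty$, where the bounds do not depend on $n$ or $d$.

As in Cytrynbaum (2026), the class $\mathcal P^s_{d,k}$ imposes Assumption 2.1, the bound $\|m\|\le1$, and a pooled smoothness budget. The budget requires the squared order-$s$ Sobolev norms of the nonconstant functional ANOVA components of $m_{\mathcal G}$ to sum to at most one. For the walk with kernel $K_n$, define
$$\mathcal R_n(\varphi)=\sup_{P\in\mathcal P^s_{d,k}}(\mathcal V_n-\Delta).$$

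We use two results of that paper. Let
$$\mathcal A_n(g)=\inf_{f\in\mathcal H_K}\Big\{\|g-f\|^2+\frac{2}{\kappa n}\|f\|_{\mathcal H_K}^2\Big\}.$$
His Proposition 4.3, whose proof does not use a density, gives
$$\mathcal V_n\le(4/\varphi)\,\mathcal A_n(m).\tag{2.2}$$
His low-order Matérn approximation lemma gives, for $K=K_n$ and $P\in\mathcal P^s_{d,k}$,
$$\mathcal A_n(m_{\mathcal G})\le C\Big(\frac{d^k\log n}{n\min(\kappa,1)}\Big)^\alpha,\tag{2.3}$$
with $C$ independent of $n$, $d$ and $\varphi$.

## 3 The Limits of Fixed Tuning

Our main result identifies two separate costs of tuning.

**Theorem 3.1 (Tuning Lower Bound).** *Fix $k\in\{1,2\}$, $d>k$, $s,c>0$ and $\varphi_0\in(0,1)$. There are $p_*<\infty$ and $c_1>0$ such that, if $\underline p\le1/2$ and $\overline p\ge p_*$, then for all large $n$ and all $\varphi\in[\varphi_0,1)$,*
$$\mathcal R_n(\varphi)\ge c_1\left[\Big(\frac{1-\varphi}{\log n}\Big)^2+\min\Big\{1,\Big(\frac{\log n}{n(1-\varphi)}\Big)^\alpha\Big\}\right].$$

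The second term is the cost of balancing too weakly, and it arises under correct specification. The first is the cost of misspecification. It arises with independent covariates, all uniform except for one whose density takes two values. Its unfavorable outcome model is a bounded interaction of order $k+1$ that depends on $n$.

For fixed $\varphi$, the theorem rules out every polynomial rate, and in particular (1.1). A polynomial rate requires $1-\varphi_n$ to vanish polynomially.

**Remark 3.2.** Cytrynbaum's tuning has $1-\varphi_n\asymp(\log n/n)^{1/2}$ in fixed dimension. The second term shows that (1.1) is sharp for that tuning, including the logarithm. Any improvement must use a different $\varphi_n$.

## 4 Optimal Tuning

The bound (2.2) inflates $\Delta$ by the factor $1+\kappa$, while the first term of Theorem 3.1 is quadratic in $\kappa$. Under iid sampling, the linear term cancels.

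**Theorem 4.1 (Second-Order Oracle Inequality).** *There are absolute constants $c_0,C>0$ such that the following holds. For every kernel $K$ as in Section 2, every covariate law, every $n\ge2$ and every $\kappa\le c_0/\log n$,*
$$\mathcal V_n\le\Delta+C\big[(\kappa^2+n^{-2})\|m\|^2+\mathcal A_n(m_{\mathcal G})\big].$$

Combining this with (2.3), and minimizing the bound of Theorem 3.1 over $\varphi$, determines the best exponent.

**Corollary 4.2 (Optimal Exponent).** *Suppose $d^k\le n^{1-\gamma}$ for a fixed $\gamma>0$, and choose $\kappa=(d^k\log n/n)^{\alpha/(2+\alpha)}$. Then, for large $n$,*
$$\mathcal R_n(\varphi)\le C\,(d^k\log n/n)^{2\alpha/(2+\alpha)}.$$
*In the setting of Theorem 3.1,*
$$n^{-2\alpha/(2+\alpha)}\lesssim\inf_{\varphi_0\le\varphi<1}\mathcal R_n(\varphi)\lesssim(\log n/n)^{2\alpha/(2+\alpha)}.$$

Retuning within (2.2) would give only the exponent $\alpha/(1+\alpha)$. Under correct specification, (2.2) and (2.3) give the exponent $\alpha$. The optimal exponent under misspecification lies strictly between the two.

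## 5 Does Fixed Tuning Reach the Target?

### 5.1 Bounded Densities

The gap in Theorem 3.1 vanishes, although slowly. Under Assumption 2.1, no gap can persist.

**Theorem 5.1 (Asymptotic Robustness).** *Fix $\varphi\in(0,1)$ and use the kernel $K_n$, with $d=d_n\ge k$ and $d^k\le n$. Uniformly over laws satisfying Assumption 2.1,*
$$\mathcal V_n\le(1+o(1))\,4\|m\|^2 .$$
*If also $d^k\log n=o(n)$, then $\mathcal R_n(\varphi)\to0$ for every $s>0$.*

The first claim requires no smoothness or boundedness of $m$. It replaces the worst-case factor $1/\varphi$ by $1+o(1)$.

### 5.2 Mass Points

Covariates such as earnings and hours are jointly zero for part of a population. This is enough to change the limit.

**Theorem 5.2 (Worse Than Coin Flips).** *Fix $\varphi\in(0,1)$ and $d\ge2$, and use $K_n$ with $k=1$. Put*
$$\ell^\circ=\frac{1-\varphi}{2\varphi}\cdot\frac{d-1}d\,e^{-2c}.$$
*Let the first covariate $x_1\in\{0,1\}$ be a fair coin. Independently, let the other covariates all be zero with probability $1/(2+\ell^\circ)$, and uniform on $[0,1]^{d-1}$ otherwise. Set $\iota=1$ in the first case and $\iota=-1$ in the second. For $m=(2x_1-1)(\iota-E\iota)$, we have $\Delta=4\|m\|^2$ and*
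$$\liminf_{n\to\infty}\mathcal V_n\ge\Big(1+\frac{(\ell^\circ)^2}{4(1+\ell^\circ)}\Big)\,4\|m\|^2 .$$

This law does not change with $n$. For $\varphi=0.03$, $c=1$ and $d=10$, the asymptotic variance exceeds that of coin flips by at least 32%. As $\varphi\to0$, these examples show that the factor $1/\varphi$ in (2.2) has the correct order.

## 6 Discussion and Recommendations for Practice

With bounded covariate densities, a small fixed $\varphi$ is safe to first order. With substantial mass points it need not be. Letting $\varphi_n\to1$ then restores robustness, because (2.2) and Theorem 4.1 need no density. For $s\ge k/2$ and fixed dimension, Corollary 4.2 suggests $1-\varphi_n\asymp(\log n/n)^{1/3}$.

Our lower bounds concern the unit-level walk with kernel (2.1). They do not cover other designs, including the matched walk that Cytrynbaum ultimately prefers. We have not optimized $p_*$ or $c_1$, so Theorem 3.1 does not quantify the loss at practical sample sizes. We also leave open whether $1/\log^2n$ is the exact order for fixed $\varphi$.

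## A Proofs

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|u|_\Gamma^2=u'\Gamma u$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For operators, $\|\cdot\|$ is the operator norm. Integrals are against $P_\psi$ unless indicated. The positive constants $C,c'$ may change between lines and may depend on a lower bound $\varphi_0$ for $\varphi$.

Besides standard moment and concentration inequalities (Boucheron et al., 2013), we use three results.

- *Operator Bernstein* (Tropp, 2015, Theorem 7.3.1; Minsker, 2017). Take at most $n$ independent positive operators with $\operatorname{tr}X_j\le\mu\le1$ and $\|\sum EX_j\|\le1$. For $0<t\le1$, $P(\|\sum(X_j-EX_j)\|>t)\le Cn\,e^{-c't^2/\mu}$.
- *Stein* (1970). For conditional expectations $E_j$ along a filtration and $1<q<\infty$, $\|(\sum(E_jX_j)^2)^{1/2}\|_q\le C_q\|(\sum X_j^2)^{1/2}\|_q$.
- *Pisier and Xu* (1997). For symmetric matrix martingale differences and $q\ge2$, $E\operatorname{tr}|\sum X_j|^q\le C_qE\operatorname{tr}(\sum X_j^2)^{q/2}$.

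### A.1 The Walk as Ridge Regression

Let $\mathcal H$ be the RKHS of $\kappa K/2$, with feature map $\Phi$, and write $\Phi_j=\Phi(\psi_j)$. For a set of units $A$, let $a^A(x)$ minimize
$$Q_x(a)=|a|^2+\Big\|\Phi(x)-\sum_ja_j\Phi_j\Big\|_{\mathcal H}^2$$
over vectors $a$ supported on $A$. The minimum is the *leverage* $\ell_A(x)=G_A(x,x)\le\kappa$, where
$$G_A(x,y)=\Big\langle\Phi(x),\Big(I+\sum_{j\in A}\Phi_j\otimes\Phi_j\Big)^{-1}\Phi(y)\Big\rangle_{\mathcal H}.$$
Put $w_A=1/(1+\ell_A)\in[\varphi,1]$. The ridge fit of a function $h$ is $\hat h_A(x)=a^A(x)'h$. A subscript $N$ stands for $A=[N]$, with the sample extended if needed.

Let $\Pi_A$ be the inverse of $\Gamma_{AA}$, padded with zeros, so that $0\preceq\Pi_A\preceq I$. For $j\notin A$ and $u=e_j-a^A(\psi_j)$, the Sherman–Morrison and block inversion formulas give
$$a_j^{A\cup j}(x)=w_A(\psi_j)G_A(x,\psi_j),\qquad G_{A\cup j}(x,y)=G_A(x,y)-a_j^{A\cup j}(x)G_A(\psi_j,y),\tag{A.1}$$
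$$\hat h_{A\cup j}-\hat h_A=a_j^{A\cup j}\cdot(h-\hat h_A)(\psi_j),\qquad \Pi_{A\cup j}=\Pi_A+w_A(\psi_j)uu'.\tag{A.2}$$
In particular, column $j$ of $\Pi_{A\cup j}$ is $w_A(\psi_j)u$.

The fit $\hat h_A$ minimizes $\sum_{j\in A}(h-f)(\psi_j)^2+\|f\|_{\mathcal H}^2$, with minimum value $h'\Pi_Ah$. Comparing with $f=0$ gives the first bound below. Exchangeability and $|\Pi_{N+1}h|^2\le\sum_{j\le N+1}h_j^2$ give the second:
$$E\|\hat h_N\|_{\mathcal H}^2\le N\|h\|^2,\qquad E\|h-\hat h_N\|^2\le\varphi^{-2}\|h\|^2.\tag{A.3}$$

Suppose $f=K'(x,\cdot)$ for a kernel $0\preceq K'\preceq\kappa K/2$. Then $\|f\|^2_{\mathcal H}\le f(x)$. Applying $\|v\|_{\mathcal H}^2\ge2\langle v,f\rangle_{\mathcal H}-\|f\|_{\mathcal H}^2$ inside $Q_x$ gives
$$\ell_A(x)\ge f(x)+\tfrac12|a^A(x)|^2-2\sum_{j\in A}f(\psi_j)^2.\tag{A.4}$$

**Phases.** Drawing uniform pivots is equivalent to scanning a uniformly random order and skipping inactive units. Relabel the units so that this order is $n,n-1,\dots,1$. The covariates remain iid. In *phase* $i$, each direction has the form $e_i-a^A(\psi_i)$, where the *regressors* $A$ are the active units in $[i-1]$. A unit *freezes early* if it becomes inactive before its own phase, which is then empty.

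Write $a_i=(a_{ij})_j=a^{[i-1]}(\psi_i)$ and $u_i=e_i-a_i$. Let $\delta$ be the displacement over an initial part of phase $i$, and let $\eta$ be its $i$th coordinate. Let $A$ be the regressors at the last step of this part, and $A^+$ the active set at the start of the phase.

The directions are residuals of $e_i$ from nested subspaces. Their successive differences, starting from $u_i$, are therefore $\Gamma$-orthogonal to each other and to $u_i$. Any sum of consecutive step sizes lies in $[-2,2]$. Summation by parts gives $|\delta|^2_\Gamma\le4/\varphi$ and
$$|\delta-\eta u_i|_\Gamma^2\le4(\ell_A-\ell_{i-1})(\psi_i).\tag{A.5}$$
Both $\delta$ and the last direction $u$ are fixed by $(\Pi_{A^+}-\Pi_A)\Gamma$. By Cauchy–Schwarz,
$$\delta\delta'\preceq(4/\varphi)(\Pi_{A^+}-\Pi_A),\qquad uu'\preceq(1+\ell_A(\psi_i))(\Pi_{A^+}-\Pi_A).\tag{A.6}$$

**The skeleton.** Let $\delta_i$ and $\eta_i$ refer to the whole of phase $i$. Define
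$$\bar Z=\sum_i\eta_iu_i,\quad v_i=E[\eta_i^2\mid\psi_{1:n}]\le1,\quad \rho_j=E[\bar Z_j^2\mid\psi_{1:n}]-1,\quad \zeta_j=\sum_{i>j}a_{ij}^2 .$$
The $\eta_i$ are martingale differences given the covariates. Hence
$$E[(\bar Z'h)^2\mid\psi_{1:n}]=\sum_iv_i(h-\hat h_{i-1})(\psi_i)^2,\qquad 1-v_j=\zeta_j-\rho_j-\sum_{i>j}(1-v_i)a_{ij}^2.\tag{A.7}$$
Telescoping the $(j,j)$ entry in (A.2) gives
$$\zeta_j\le\varphi^{-1}(w_{[n]\setminus j}-w_{j-1})(\psi_j)\le\kappa.\tag{A.8}$$

**Lemma A.1 (Coupling).**

*(i) Suppose $\kappa\le c_0/\log n$ for a small absolute $c_0$. Given the covariates, $Z=\bar Z$ with probability at least $1-n^{-100}$.*

*(ii) For $q\ge1$, put $\Omega=n^{-1}\sum_jE[\zeta_j^q+|a_j|^{2q}]$. Let $F$ count the early freezes. For some $c_2>0$ depending only on $\varphi_0$,*
$$E|Z-\bar Z|^2+EF\le C_q(n\Omega^{c_2}+1).$$

*Proof.* Let $M_j=\max_{i>j}|\sum_{l\ge i}\eta_la_{lj}|$. Azuma's maximal inequality gives
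$$P(M_j\ge1/2\mid\psi_{1:n})\le2e^{-1/(32\zeta_j)}.$$
If $\kappa\le1/16$, then $2|a_{ij}|\le1/2$, so the first unit $j$ to freeze early has $M_j\ge1/2$. Without early freezes, $Z=\bar Z$. A union bound proves (i).

For (ii), put $\xi_i=\delta_i-\eta_iu_i$. Let $n_i$ count the early freezes during phase $i$, and let $F_N=\sum_{i>N}n_i$. Let $\Theta_i=(\ell_A-\ell_{i-1})(\psi_i)$ for the initial regressors $A$ of phase $i$, with $\Theta_i=0$ if the phase is empty.

Earlier phases treat the units in $[i]$ symmetrically. The matrix $\Pi_i-\Pi_{A^+}$ lies between $0$ and $I$ and has rank at most $F_i$. Therefore
$$E\Theta_i\le\frac{E\operatorname{tr}(\Pi_i-\Pi_{A^+})}{\varphi^2i}\le\frac{EF_i}{\varphi^2i}.$$

By (A.1), dropping one regressor raises $\ell_A(\psi_i)$ by at most $|a^A(\psi_i)|^2/\varphi$. Also $|a^A(\psi_i)-a_i|^2\le(\ell_A-\ell_{i-1})(\psi_i)$. Each drop thus multiplies $(\ell_A-\ell_{i-1})(\psi_i)+|a_i|^2$ by at most $1+2/\varphi$. By (A.5),
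$$|\xi_i|^2\le4\min\big\{\kappa,\ (1+2/\varphi)^{n_i}(\Theta_i+|a_i|^2)-|a_i|^2\big\}\le\frac{n_i}8+C\Theta_i+C\,1\{|a_i|>1/C\}.$$
To check the second inequality, treat $n_i=0$, $1\le n_i<32\kappa$ and $n_i\ge32\kappa$ separately.

If $j$ freezes early, then either $M_j\ge1/2$ or a partial sum of the $\xi_{ij}$ reaches $1/2$ in absolute value. Kolmogorov's inequality gives
$$EF_N\le C_qn\Omega+4\sum_{i>N}E|\xi_i|^2.$$
Put $\Psi_N=EF_N+\sum_{i>N}E|\xi_i|^2$. The last three displays give $\Psi_N\le C_qn\Omega+C\sum_{i>N}\Psi_i/i$, so $\Psi_N\le C_qn\Omega(n/N)^C$.

The last $N$ phases add at most $CN$. If $0<\Omega\le1$, take $N=\lceil n\Omega^{1/(C+1)}\rceil$. The other cases are immediate. ∎

### A.2 A Second-Order Expansion

Let $r$ be orthogonal to $\mathcal H$ in $L^2(P_\psi)$. Put $R_i=a_i'r$ and $U_i=\sum_{j\ne l}a_{ij}a_{il}r_jr_l$. Separating the diagonal terms gives
$$E(\bar Z'r)^2=\sum_jE[(1+\rho_j)r_j^2]+\sum_iE[v_i(U_i-2r_iR_i)].\tag{A.9}$$
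Define
$$B_N(x)=(N+1)\int G_N(x,y)w_N(y)r(y),\qquad S_N(x)=(N+1)\int G_N(x,y)^2,$$
$$\beta_N^2=E\|B_N\|^2,\qquad \chi_N=(N+1)E\iint S_N(y)G_N(y,z)^2\big(r(y)^2+r(z)^2\big).$$
By (A.1), $E\hat r_{N+1}=EB_N$, so $\beta_N$ controls the bias of the ridge fit. Note also that $E\|S_Nr\|^2\le\chi_N$.

**Lemma A.2 (Expansion).** *We have $E[r_iR_i]=0$. For $i\ge3$, put $\chi=\max_{i-3\le N\le n}\chi_N$ and $\Lambda_i=\log(en/i)$. Then*
$$\Big|EU_i-\frac{i-1}{i-2}\beta_{i-3}^2\Big|\le C(\beta_{i-3}\sqrt\chi+\chi),\qquad |E[\zeta_ir_iR_i]|\le C(\Lambda_i\beta_{i-2}\sqrt\chi+\chi).$$

*Proof.* The first claim holds because $\hat r_{i-1}\in\mathcal H$ is independent of $\psi_i$.

Consider a regression that contains units at $y$ and $z$, and compute $G,w$ without these two units. By (A.1), the weight of the unit at $y$ in the prediction at $x$ is
$$w_y(G_{xy}-w_zG_{xz}G_{yz})\big(1+O(G_{yz}^2)\big).\tag{A.10}$$
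With $(x,y,z)=(\psi_i,\psi_j,\psi_l)$, this gives
$$a_{ij}a_{il}=w_yw_z\big[G_{xy}G_{xz}-(w_yG_{xy}^2+w_zG_{xz}^2)G_{yz}\big]+O\big(G_{yz}^2(G_{xy}^2+G_{xz}^2)\big).$$
Multiply by $(i-2)^2r(y)r(z)$ and integrate. The three terms have expectations $\beta_{i-3}^2$, $-2E\langle w^2Sr,B\rangle$ and $O(\chi)$. Summing over the $(i-1)(i-2)$ ordered pairs proves the bound for $U_i$.

Next, $E[\zeta_ir_iR_i]=\sum_{j<i<l}E[a_{li}^2a_{ij}r_ir_j]$. Take $(x,y,z)=(\psi_l,\psi_i,\psi_j)$. Use unprimed symbols for the sample $[i-1]\setminus j$ and primed symbols for $[l-1]\setminus\{i,j\}$. Then $a_{ij}=w_zG_{yz}$, and (A.10) gives
$$a_{li}^2=w_y'^2G_{xy}'^2+O\big(|G'_{xy}G'_{xz}G'_{yz}|\big)+O\big(G_{yz}'^2(G_{xy}'^2+G_{xz}'^2)\big).$$
The first term contributes at most $C|E\langle w'^2S'r,B\rangle|/(il)\le C\beta_{i-2}\sqrt\chi/(il)$. The third contributes at most $C\chi/l^2$.

For the second term, apply Cauchy–Schwarz in $x$, symmetry in $(y,z)$, and Cauchy–Schwarz in $z$. Its contribution is at most
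$$\frac ClE\iint|G_{yz}G'_{yz}|\,S'(y)r(y)^2\le\frac{C}{l\sqrt{il}}E\int S^{1/2}S'^{3/2}r^2\le\frac{C\chi}{l\sqrt{il}}.$$
Summing over $j<i<l$ completes the proof. ∎

### A.3 Proof of Theorem 4.1

We may assume that $n$ is large, by (2.2), and that $\varphi\ge1/2$, so all constants are absolute. Write $g=m_{\mathcal G}$, $r=m-g$, $\bar\kappa=\kappa+1/n$ and $\Sigma=E[\Phi_1\otimes\Phi_1]$.

By Lemma A.1(i) and $|\bar Z|\le Cn$, replacing $Z$ by $\bar Z$ changes $\mathcal V_n$ by $O(n^{-90}\|m\|^2)$, and $\rho_j=O(n^{-90})$. Then (A.7) and (A.8) give $v_i=1-\zeta_i+O(\bar\kappa^2)$.

Apply operator Bernstein after conjugating by $(I+(N+1)\Sigma)^{-1/2}$. For small $c_0$ and each $N\le n$,
$$(N+1)\Sigma\preceq2\Big(I+\sum_{j\le N}\Phi_j\otimes\Phi_j\Big)$$
with probability at least $1-n^{-100}$. Dropping one summand shows that the same holds conditionally on any one covariate.

On this event $S_N\le2\kappa$, and the integral operator $(N+1)G_N$ has norm at most $2$. Orthogonality gives $B_N=(N+1)G_N[(w_N-1)r]$, where $|w_N-1|\le\kappa$. Using $|G_N|\le\kappa$ off the event, we obtain
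$$\beta_N^2+\chi_N\le C\kappa^2\|r\|^2.\tag{A.11}$$
The Efron–Stein inequality and (A.2) give, for every $h$,
$$E\|\hat h_{N+1}-E\hat h_{N+1}\|^2\le E\int S_N(h-\hat h_N)^2\le2\kappa E\|h-\hat h_N\|^2+n^{-90}\|h\|^2.\tag{A.12}$$

*The residual.* By (A.3), (A.11) and (A.12), $ER_i^2\le C\bar\kappa\|r\|^2$. Hence $E|U_i|\le ER_i^2+E\int S_{i-2}r^2\le C\bar\kappa\|r\|^2$. Lemma A.2 now yields
$$E[v_i(U_i-2r_iR_i)]=EU_i+2E[\zeta_ir_iR_i]+O(\bar\kappa^2\|r\|^2)=O(\bar\kappa^2\|r\|^2).$$
For $i\le2$ the same bound follows from $U_i=0$ and $|a_{21}|\le\kappa$. By (A.9), $E(\bar Z'r)^2\le n(1+C\bar\kappa^2)\|r\|^2$.

*The modeled part.* Put $T_N^2=E\|g-\hat g_N\|^2$. Since $1/2\le v_i\le1$, (A.7) and (2.2) give
$$\frac1nE(\bar Z'g)^2\le\frac1n\sum_{N<n}T_N^2\le C\mathcal A_n(g)+Cn^{-90}\|g\|^2.$$

*The cross term.* The $i$th summand of $E[(\bar Z'r)(\bar Z'g)]$ is $E[v_i(r_i-R_i)(g-\hat g_{i-1})(\psi_i)]$. Replacing $v_i$ by one costs at most $C\bar\kappa\|r\|T_{i-1}$. The part involving $r_i$ then vanishes, because $g-\hat g_{i-1}\in\mathcal G$. For the remaining part, split the fits into means and fluctuations. By (A.11) and (A.12), for $N\ge1$,
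$$|E\langle\hat r_N,g-\hat g_N\rangle|\le C\bar\kappa\|r\|\,(T_N+T_{N-1}+n^{-2}\|g\|).$$
Add the three parts and use $2ab\le a^2+b^2$. ∎

### A.4 Leverage under a Two-Level Density

In this subsection and the next, $K=K_n$ and $\epsilon=\kappa/\log n$. Constants may depend on $(d,c,\varphi_0)$. For large $n$ we have $\kappa\pi(dt)\le C\epsilon\,dt/t$, and a matching lower bound holds on $[n^{-4},1]$.

Fix $\tau\in(0,1/2)$. Let the coordinates be independent, with the first $d-1$ uniform. The last has density $1/(2\tau)$ on $[0,\tau]$ and $1/(2-2\tau)$ on $(\tau,1]$. Put $\iota(x)=1$ if $x_d\le\tau$ and $\iota(x)=-1$ otherwise. Let $L=\log((1-\tau)/\tau)$. Constants do not depend on $\tau$ unless we say so.

Let $p_b$ be the density of block $b$, and define
$$h_b=(N\epsilon\,p_b(x))^{-1/k},\qquad \lambda_N(x)=\frac\kappa{2|\mathcal B|}\sum_b\pi((0,h_b^2]).$$

**Lemma A.3 (Leverage Profile).** *Let $q\ge2$, and suppose $n$ and $N\epsilon$ exceed a threshold depending on $(\tau,q)$. For an independent covariate $\psi$,*
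$$\|\ell_N(\psi)-\lambda_N(\psi)\|_q+\big\||a^{[N]}(\psi)|^2\big\|_q\le C_q\epsilon .$$

*Proof.* Put $h=(N\epsilon/2)^{-1/k}\ge h_b$. Condition on $\psi=x$, and suppose first that $|x_d-\tau|>\sqrt h$.

*Lower bound.* Let
$$f(y)=\frac\kappa{2|\mathcal B|}\sum_b\int_0^{h_b^2}e^{-|x_b-y_b|^2/4t}\pi(dt),$$
so that $f(x)=\lambda_N(x)$. On the other side of $\tau$ we have $f\le C\epsilon e^{-1/(4h)}$. On the same side, Minkowski's inequality bounds the $L^{q'}$ norm of the $b$th term by $C_{q'}\epsilon(p_bh_b^k)^{1/q'}$. Thus $\int f^{q'}\le C_{q'}\epsilon^{q'-1}/N$ for every $q'\ge1$.

Rosenthal's inequality gives $\|\sum_{j\le N}f(\psi_j)^2\|_q\le C_q\epsilon$. By (A.4), $\ell_N(x)-\lambda_N(x)-|a^{[N]}(x)|^2/2$ is bounded below by a variable of $L^q$ norm at most $C_q\epsilon$.

*Upper bound.* For $V\subseteq[d]$ with $|V|\le k$, put $h_V=h_b$ if $V$ is a block $b$, and $h_V=h$ otherwise. Let $\omega_j^V(y_j)$ be the indicator of $|y_j-x_j|\le h_V$, divided by its probability. Set
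$$\omega=\sum_{|V|\le k}\ \prod_{j\in V}(\omega_j^V-1),\qquad D=\Phi(x)-\int\Phi\,\omega .\tag{A.13}$$
Then $\int\omega=1$, $\int|\omega|\le C$ and $|\omega|\le CN\epsilon$.

We claim that $\sup|D-f|\le C\epsilon$. The constant part of the kernel cancels in $D$. The marginal of $\omega\,dP_\psi$ on block $b$ is the uniform law on its window, plus, when $k=2$, the terms $(\omega_j^{\{j\}}-\omega_j^b)p_b$ for $j\in b$. At scale $t$, the errors are as follows.

- For $t>h_b^2$, replacing $x_b$ by the window law changes the Gaussian by at most $Ch_b/\sqrt t$.
- For $t\le h_b^2$, the window average of the Gaussian is at most $C(\sqrt t/h_b)^k$.
- Each extra term contributes at most $C\min(1,h/\sqrt t)\min(1,\sqrt t/\tau)$.

When $h\le\tau$, each bound has integral at most $C$ against $dt/t$. This proves the claim.

Take $\bar a_j=\omega(\psi_j)/N$ and $\Xi=\sum_j\bar a_j\Phi_j-\int\Phi\,\omega$. Expanding the square,
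$$\ell_N(x)\le Q_x(\bar a)=D(x)+|\bar a|^2+\|\Xi\|_{\mathcal H}^2+\int D\omega-2\sum_j\bar a_jD(\psi_j).$$
Here $D(x)\le\lambda_N(x)+C\epsilon$ and $|\int D\omega|\le C\epsilon+CN\epsilon\int f\le C\epsilon$.

Rosenthal's inequality gives $\|\sum|\bar a_j|\|_q\le C_q$, and $|\bar a|^2\le C\epsilon\sum|\bar a_j|$. By symmetrization and the Khintchine–Kahane inequality, $\|\Xi\|_{\mathcal H}^2$ also has $L^q$ norm at most $C_q\epsilon$. The last sum is at most $C\epsilon\sum|\bar a_j|+|\bar a|^2+\sum f(\psi_j)^2$ in absolute value. So $\ell_N(x)-\lambda_N(x)$ is bounded above by a variable of $L^q$ norm at most $C_q\epsilon$. With the lower bound, this controls both terms in the lemma.

If $|x_d-\tau|\le\sqrt h$, the same bounds hold with constants depending on $\tau$. This event has probability at most $\sqrt h/\tau$. It therefore contributes at most $\epsilon$ once $N\epsilon$ is large. ∎

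### A.5 Proof of Theorem 3.1

We prove two bounds for large $n$:

(a) $\mathcal R_n\ge c'\min\{1,(n\epsilon)^{-\alpha}\}$ if $\kappa\le c_0/\log n$, where $c'$ may also depend on $s$;

(b) $\mathcal R_n\ge\epsilon^2$ if $n\epsilon^3\ge C_\tau$, for a suitable $\tau$ and a constant $C_\tau$.

These suffice, since $\epsilon\asymp(1-\varphi)/\log n$. If the condition in (a) fails, then (b) applies and $\epsilon^2\ge(n\epsilon)^{-\alpha}$. If the condition in (b) fails, then (a) applies and $\epsilon^2\le C_\tau\min\{1,(n\epsilon)^{-\alpha}\}$.

Fix a nonzero smooth function $\vartheta$ supported in $(0,1)$, with $|\vartheta|\le1$ and $\int_0^1\vartheta=0$.

**Proof of (a).** Take uniform covariates and $m=c'h^{s-k/2}\prod_{j\le k}\vartheta(x_j/h)$, where $h\le1$. For small $c'$ this law lies in $\mathcal P^s_{d,k}$, with $\Delta=0$ and $\|m\|^2\asymp h^{2s}$.

Only the block $[k]$ contributes to $\int m\Phi$. Since $\vartheta$ integrates to zero,
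$$\Big\|\int m\Phi\Big\|_{\mathcal H}^2\le C\epsilon\|m\|^2\int_0^\infty\min(\sqrt t,h^3/t)^k\frac{dt}t\le C\epsilon h^k\|m\|^2.$$
By (A.3), $E\langle m,\hat m_N\rangle\le C(N\epsilon h^k)^{1/2}\|m\|^2$. Hence $E\|m-\hat m_N\|^2\ge\|m\|^2/2$ for $N\le c'/(\epsilon h^k)$.

As in Section A.3, we may replace $Z$ by $\bar Z$, and $v_i\ge1/2$. Then (A.7) gives
$$\mathcal V_n\ge c'h^{2s}\min\{1,(n\epsilon h^k)^{-1}\}.$$
Take $h^k=\min\{1,(n\epsilon)^{-1}\}$ if $2s<k$, and $h=1$ otherwise.

**Proof of (b).** Use the covariate law of Section A.4.

*Step 1: The outcome model.* Divide $[0,1]^k$ into cubes of side $1/J$, where $J=\lfloor(n\epsilon^3)^{1/k}\rfloor$. On each cube, let $g(x_1,\dots,x_k)$ be a copy of $\prod_j\vartheta(x_j)$, shrunk to fit the cube and multiplied by an independent random sign. Put $m=r=g\iota$.

This function integrates to zero in each of $k+1$ coordinates. So $m_{\mathcal G}=0$, and the law lies in $\mathcal P^s_{d,k}$ when $\overline p\ge1/(2\tau)$. The norm $\|r\|=\|g\|$ is a positive constant. From now on expectations, including those defining $\beta_N^2$, also average over the signs. It suffices to bound the averaged gap from below.

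The squared Matérn RKHS norm is at most $C/\nu$ times the squared $H^{k/2+\nu}$ norm (Cytrynbaum, 2026, lemma on the Matérn RKHS norm). Interpolating between $L^2$ and $H^2$ gives
$$\|g\|_{\mathcal H}^2\le CJ^{k+2\nu}/\epsilon\le Cn\epsilon^2.\tag{A.14}$$

*Step 2: The ridge fit is biased.* Let $n/4\le N\le n$. The profile $\lambda_N$ depends on $x$ only through $\iota$. It is smaller by at least $c'L\epsilon$ when $\iota=1$. By Lemma A.3, $w_N=\bar w+\tilde w\iota$ up to an $L^2$ error of $C\epsilon$, for numbers $0<\bar w\le1$ and $\tilde w\ge c'L\epsilon$.

Exchangeability, (A.2), Cauchy–Schwarz and (A.14) give
$$\Big|E\int g\,w_N(r-\hat r_N)\Big|=\frac{|E\,g'\Pi_{N+1}r|}{N+1}\le\Big(\frac{E\|g\|^2_{\mathcal H}}{N+1}\Big)^{1/2}\le C\epsilon.$$
Now $\int gr=0$, $\int g\iota r=\|g\|^2$ and $\int g\iota\hat r_N=\langle r,\hat r_N\rangle=0$. Using (A.3) for the error in $w_N$, we get $\bar wE\langle g,\hat r_N\rangle\ge(c'L-C)\epsilon$. Since $E\langle g,\hat r_N\rangle=E\langle g,B_{N-1}\rangle$,
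$$\beta_{N-1}\ge(c'L-C)\epsilon.\tag{A.15}$$

*Step 3: Moment bounds.* Let $i\ge n\epsilon^2$. For large $C_\tau$, Lemma A.3 applies to all sample sizes $N\ge i-3$ and to the finitely many values of $q$ used below. Since $\lambda_{i-1}-\lambda_{n-1}\le C\epsilon\Lambda_i$, (A.8) gives
$$\|\zeta_i\|_q\le C_q\epsilon\Lambda_i,\qquad \big\||a_i|^2\big\|_q\le C_q\epsilon,\qquad P(\zeta_i+|a_i|^2>\epsilon^{3/4})\le\epsilon^{20}.\tag{A.16}$$
The last bound is Markov's inequality with large $q$.

To bound $\chi_N$, add three units at $x,y,z$ to the sample $[N]$, and let $\Pi=\Pi_{N+3}$. On these three units, the corresponding block of $\Pi$ has inverse $I+G_N$. Cramer's rule gives $|G_{xy}|\le C(|\Pi_{xy}|+|\Pi_{xz}\Pi_{zy}|)$. Hence
$$G_{xy}^2G_{zy}^2\le C(\Pi_{xy}^2\Pi_{zy}^2+\Pi_{xy}^2\Pi_{xz}^2+\Pi_{xz}^2\Pi_{zy}^2).$$
By exchangeability and $|r|\le1$,
$$\chi_N\le2E\|S_N\|^2\le CE|a^{[N+2]}(\psi)|^4\le C\epsilon^2.\tag{A.17}$$

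We also have $E|Z-\bar Z|^2\le n\epsilon^{100}$. If $\kappa\le c_0/\log n$, this follows from Lemma A.1(i) and $\epsilon\ge n^{-1/3}$. Otherwise $\epsilon\ge c_0/\log^2n$, so the moment bounds in (A.16) hold for all $i\ge n\epsilon^q$. Then $\Omega\le C_q\epsilon^q$, and Lemma A.1(ii) applies with large $q$. In both cases $n^{-1}\sum_jE|\rho_j|\le C\epsilon^{50}$.

With probability at least $1-n^{-100}$, every cube contains at most $C\epsilon^{-3}$ units. On that event, the average of $(y'r)^2$ over the signs is at most $C\epsilon^{-3}|y|^2$ for every vector $y$. The walk does not depend on the signs, so replacing $Z$ by $\bar Z$ changes the averaged $\mathcal V_n$ by $o(\epsilon^2)$. Moreover, every bounded function $Y\ge0$ of the covariates satisfies
$$E[Y(1+R_i^2)]\le C\epsilon^{-3}EY+Cn^{-99}.\tag{A.18}$$
Call terms *negligible* if their sum over $i$ is $o(n\epsilon^2)$. By (A.18), terms carrying a factor $|\rho_i|$, or the indicator of the event in (A.16), are negligible.

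*Step 4: The fitted values.* For $j<i$, let $X_j=R_i-\hat r_{[i-1]\setminus j}(\psi_i)$ and $R_j^*=\hat r_{[i]\setminus j}(\psi_j)$. By (A.2), $X_j$ equals $a_{ij}$ times the residual at $j$ when both $i$ and $j$ are left out. The $\{i,j\}$ block of $\Pi_i$ has bounded inverse. It maps the two leave-two-out residuals to the corresponding entries of $\Pi_ir$. Hence $X_j=X_j'+X_j''$, where
$$|X_j'|\le C|a_{ij}|,\qquad |X_j''|\le C|a_{ij}|(|R_i|+|R_j^*|).$$

Let $E_j$ condition on the signs, $\psi_i$ and $\psi_{1:j}$. Since $R_i-X_j$ does not depend on $\psi_j$,
$$R_i=E_0R_i+\sum_j(E_j-E_{j-1})X_j,\qquad\|E_0R_i\|_2\le\beta_{i-2}.$$
Put $M=\sum_j(E_j-E_{j-1})X_j'$. The Burkholder and Stein inequalities give $\|M\|_4\le C\sqrt\epsilon$. By exchangeability and the symmetry of $\Pi_i$,
$$\sum_jE(X_j'')^2\le CE[|a_i|^2R_i^2]\le C\epsilon^{3/4}ER_i^2+o(\epsilon^2).$$
It follows that $ER_i^2\le C(\epsilon+\beta_{i-2}^2)$ and $E(R_i-M)^2\le C(\epsilon^{7/4}+\beta_{i-2}^2)$. Consequently,
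$$E[\zeta_iR_i^2]\le2\|\zeta_i\|_2\|M\|_4^2+2\epsilon^{3/4}E(R_i-M)^2+o(\epsilon^2)\le C\Lambda_i\epsilon^2+o(1)\beta_{i-2}^2.\tag{A.19}$$

*Step 5: Assembly.* Since $U_i\le R_i^2$ and $0\le1-v_i\le\zeta_i+|\rho_i|$, (A.7) gives
$$v_i(U_i-2r_iR_i)\ge U_i-2(1-\zeta_i)r_iR_i-(\zeta_i+|\rho_i|)R_i^2-2\Big(|\rho_i|+\sum_{l>i}(1-v_l)a_{li}^2\Big)|R_i|.$$
Use $1-v_l\le\epsilon^{3/4}+|\rho_l|+1\{\zeta_l>\epsilon^{3/4}\}$ and $\sum_ia_{li}^2\le\kappa$. Up to negligible terms, the expected last product is then at most
$$2\epsilon^{3/4}E[\zeta_i|R_i|]\le C\Lambda_i\epsilon^{7/4}(\sqrt\epsilon+\beta_{i-2}).$$
Combine this with Lemma A.2, (A.17) and (A.19). Up to negligible terms,
$$E[v_i(U_i-2r_iR_i)]\ge\tfrac12\beta_{i-3}^2-\tfrac18\beta_{i-2}^2-C\Lambda_i^2\epsilon^2 .$$

We use this bound for $n\epsilon^2\le i<n$. For the other indices we use $U_i-2r_iR_i\ge-|u_i|^2\ge-C$. In the sum, only $\beta_{n-3}^2$ has a negative coefficient. It is bounded, by Lemma A.2 and $EU_n\le ER_n^2\le C$. Finally, $\sum_i\Lambda_i^2\le Cn$. By (A.9) and (A.15), the averaged gap is at least
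$$c'(L-C)_+^2\epsilon^2-C\epsilon^2-o(\epsilon^2).$$
The constants $c'$ and $C$ do not depend on $\tau$. Choose $\tau$ so that $c'(L-C)_+^2-C\ge2$, and set $p_*=1/(2\tau)$. ∎

### A.6 Proof of Theorem 5.1

Fix a small $\gamma>0$, and put
$$\ell^*=\frac\kappa2(d^k/n)^{2\nu/k},\qquad N_0=\lceil\gamma n\rceil,\qquad N_1=n^{1-\gamma}.$$
Here $C$ depends only on $(\varphi,c,\underline p,\overline p)$, while $o(\cdot)$ and $O(\cdot)$ may also depend on $\gamma$. An event is *overwhelming* if it fails with probability $O(n^{-q})$ for every $q$, even given any one covariate. We use $\pi((0,h^2])=h^{2\nu}(1+O(\nu))$ for $h\le1$, and write $\Sigma=E[\Phi_1\otimes\Phi_1]$.

*Step 1: An upper bound on population leverage.* Form $\omega$ and $D$ as in (A.13), using Lebesgue measure and the common bandwidth $h^k=\min(1,d^kn^{2\gamma-1})$. The summands of $\omega$ are orthogonal, and $\omega=1$ if $h=1$. Hence $\int\omega^2dx\le Cn^{1-2\gamma}$.

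Each block marginal is now exactly the uniform law on its window. In the Gaussian kernel of scale $t$, its squared distance from the point mass at $x_b$ is at most $1+C(\sqrt t/h)^k$ for $t\le h^2$. It is at most $Ch^2/t$ otherwise. So $\|D\|_{\mathcal H}^2\le\kappa h^{2\nu}/2+o(1)$. Testing the population version of $Q_x$ with $\omega/p$ gives
$$\langle\Phi(x),(I+N_1\Sigma)^{-1}\Phi(x)\rangle_{\mathcal H}\le\|D\|_{\mathcal H}^2+\|\omega/p\|^2/N_1\le\ell^*+C\gamma.\tag{A.20}$$

*Step 2: A lower bound on sample leverage.* For $t\le1$, let $\mathsf k_t(x,y)=e^{-(x-y)^2/4t}$ on $[0,1]$. Let $\mu_t(x)=\int_0^1\mathsf k_t(x,y)dy\asymp\sqrt t$. Following Durrande et al. (2013), define
$$\mathsf k_t^0(x,y)=\mathsf k_t(x,y)-\frac{\mu_t(x)\mu_t(y)}{\int_0^1\mu_t}.$$
Then $0\preceq\mathsf k_t^0\preceq\mathsf k_t$, and $\mathsf k_t^0$ integrates to zero in each argument. Its operator norm and the squared $L^2$ norms of its sections are at most $C\sqrt t$.

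With $h_0^k=d^kn^{-1-\gamma}$, set
$$K^0(x,y)=\frac\kappa{2|\mathcal B|}\sum_b\int_0^{h_0^2}\prod_{j\in b}\mathsf k_t^0(x_j,y_j)\,\pi(dt).$$
Then $K^0\preceq\kappa K_n/2$, and different blocks act on orthogonal subspaces of Lebesgue $L^2$. Therefore
$$K^0(x,x)\ge\ell^*-C\gamma,\qquad \sup_x\int K^0(x,y)^2+\|K^0\|\le Cn^{-1-\gamma}.\tag{A.21}$$
Put $\theta_j=\min\{\kappa,\sum_{l\ne j}K^0(\psi_j,\psi_l)^2\}$. By (A.4),
$$\ell_{[n]\setminus j}(\psi_j)\ge\ell^*-C\gamma-2\theta_j.\tag{A.22}$$

Split $I+[K^0(\psi_i,\psi_j)]\preceq\Gamma$ into its diagonal part $T$ and its off-diagonal part $O$. The resolvent identity gives $m'\Gamma^{-1}m\le m'T^{-1}m+|m||OT^{-1}m|$. Expanding the square and using (A.21) gives $E|OT^{-1}m|^2\le Cn^{1-\gamma}\|m\|^2$. Thus
$$E\,m'\Gamma^{-1}m\le\frac{1+C\gamma}{1+\ell^*}\,n\|m\|^2.\tag{A.23}$$

*Step 3: Good sets.* Let $H=N_0(\Sigma+\gamma I/N_1)$. Define $y(x)=H^{-1/2}\Phi(x)$ and $Y(x)=y(x)\otimes y(x)$, and write $y_j,Y_j$ for their sample values. Then $\operatorname{tr}Y(x)\le\mu=O(n^{-\gamma})$. Sums over $j$ in this step and the next run over $[N_0]$. We claim that, overwhelmingly,
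$$\Big\|\sum_j(Y_j-EY_j)\Big\|+\Big\|\sum_j\theta_jY_j\Big\|=o(1).\tag{A.24}$$

The first term is handled by operator Bernstein. For the second, note that binary digits give $O(\log n)$ sets $I\subseteq[n]$ such that each pair $j\ne l$ has $j\in I$ and $l\notin I$ for one of them. It therefore suffices to bound the sum over $j\in I$, with $\theta_j$ computed from $l\notin I$.

Given the units outside $I$, this sum has independent terms of trace at most $\kappa\mu$. Its conditional mean is dominated by
$$\sum_{l\notin I}N_0\int K^0(x,\psi_l)^2\,Y(x).$$
By (A.21), this is itself a sum of independent terms of trace at most $\mu$, with mean of norm $O(n^{-\gamma})$. Two applications of operator Bernstein with $t=n^{-\gamma/4}$ prove (A.24). Conditioning on one covariate affects one summand, of norm $O(\mu)$.

Condition on covariates satisfying (A.24). Call a set $A$ *good* if $\|\sum_{j\notin A}Y_j\|\le1/4$. For a good set and any $i$,
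$$\sum_{j\in A\setminus i}\Phi_j\otimes\Phi_j\succeq N_0\Sigma-H/2=\frac{N_0}{2N_1}(N_1\Sigma-\gamma I).$$
The left side is positive and $N_0\ge2N_1$, so it also dominates $N_1\Sigma-\gamma I$. By (A.20),
$$\sup_x\ell_{A\setminus i}(x)\le\ell^*+C\gamma.\tag{A.25}$$

*Step 4: The active set stays good.* Stop the walk when the active set ceases to be good, or at the end of phase $N_0+1$ if that comes first. Let $z$ be the stopped position and $\delta_i$ the stopped phase displacements. Telescoping (A.6) gives $\sum_i\delta_i\delta_i'\preceq CI$.

For $j\le N_0$, telescope only up to the last step whose regressors $A$ contain $j$. By (A.22) and (A.25),
$$\sum_i\delta_{ij}^2\le C(w_{[n]\setminus j}-w_{A\setminus j})(\psi_j)\le C(\gamma+\theta_j).$$
Let $z^{(i)}$ be the position at the start of phase $i$. Define the entrywise product $t_i=z^{(i)}\circ\delta_i$ and the martingale differences $X_i=\sum_jt_{ij}Y_j$. Expanding $z_j^2$ and using (A.24),
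$$\Big\|\sum_jz_j^2Y_j\Big\|\le C\gamma+o(1)+2\Big\|\sum_iX_i\Big\|.\tag{A.26}$$

Let $\mathsf Y$ have columns $y_j$, and let $W=\sum_it_it_i'$, restricted to $[N_0]$. Schur's product inequality gives
$$\sum_iX_i^2=\mathsf Y\big[W\circ(\mathsf Y^*\mathsf Y)\big]\mathsf Y^*\preceq2\mu\|W\|\,I.$$
To bound $\|W\|$, use the Rademacher–Menshov decomposition. Each $z^{(i)}$ is a sum of displacements $z_J$ over dyadic intervals $J$ of phases, with at most one interval of each length. For a fixed length and a unit vector $v$,
$$\sum_J\sum_i\big((v\circ z_J)'\delta_i\big)^2\le C\sum_J|v\circ z_J|^2\le C\max_j\sum_Jz_{J,j}^2.$$
Each sum $\sum_Jz_{J,j}^2$ is the quadratic variation of a martingale bounded by one. By Burkholder's inequality, all its moments are bounded. There are $O(\log n)$ lengths, so every moment of $\|W\|$ is $n^{o(1)}$.

The $X_i$ act on a space of dimension at most $n$. The Pisier–Xu inequality therefore gives $E\|\sum X_i\|^q\le C_qn^{1+o(1)}\mu^{q/2}$. For small $\gamma$, the right side of (A.26) is thus overwhelmingly below $1/4$. Inactive units have $z_j^2=1$. So the active set is still good at the stopping time, and the walk completes phase $N_0+1$.

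*Step 5: The variance.* We adapt the covariance argument of Harshaw et al. (2024), using (A.25) in place of the worst-case leverage. During a phase with pivot $p$, at position $z$, consider
$$(m'z)^2+(1+\ell^*+C\gamma)\big[z_p^2\,m'\Pi_Am+(1-z_p^2)\,m'\Pi_{A^+}m\big].$$
By (A.6) and (A.25), a step of the stopped walk does not increase its conditional mean. Shrinking $A$ does not increase it. Neither does starting a new phase once $z_p^2=1$. The stopped position therefore satisfies
$$E[(m'z)^2\mid\psi_{1:n}]\le(1+\ell^*+C\gamma)\,m'\Gamma^{-1}m.$$

The last $N_0$ phases are uncorrelated with the earlier ones. By (A.6) they contribute at most $CN_0\|m\|^2$. The exceptional events contribute $o(\|m\|^2)$, because $(m'z)^2\le n\sum_im_i^2$ and their probabilities are controlled given each $\psi_i$. With (A.23), we obtain
$$\mathcal V_n\le4(1+C\gamma+o(1))\|m\|^2.$$
Letting $\gamma\downarrow0$ proves the first claim.

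For a fixed covariate law, $\sqrt{\mathcal V_n}$ is a seminorm in $m$. Apply the first claim to $m-m_{\mathcal G}$, and apply (2.2) and (2.3) to $m_{\mathcal G}$. This gives $\limsup\mathcal R_n\le0$, while $m=0$ gives $\mathcal R_n\ge0$. ∎

### A.7 Proof of Theorem 5.2

Write $\varsigma=2x_1-1$ and $\tilde m=\varsigma\iota$. By independence, $m$ is orthogonal to every function of one coordinate. Also $\|m\|^2=4(1+\ell^\circ)/(2+\ell^\circ)^2$. The claimed inequality is therefore $\liminf\mathcal V_n\ge4$.

Because $x_1$ is binary, $\Gamma=\Gamma^0+\gamma_n\varsigma\varsigma'$, where $\gamma_n\to\kappa/(4d)$. The matrix $\Gamma^0$ comes from replacing the first block of $K_n$ by a constant, so it is independent of $\varsigma$. In particular, on the support of $P_\psi$, the function $\varsigma$ agrees with a function of bounded RKHS norm. By (2.2), $E(Z'\varsigma)^2=O(1)$. It thus suffices to prove $E(Z'\tilde m)^2\ge n-o(n)$.

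Put $w=1$ when $\iota=1$ and $w=1/(1+\ell^\circ)$ otherwise, so that $E[w\iota]=0$. Fix $\gamma>0$. All limits below are uniform over $\gamma n\le N\le n$.

*Leverage.* Consider the regressions associated with $\Gamma^0$. At the mass point, averaging the other units at that point gives $Q_x\to0$ in probability. Elsewhere, use the two test functions of Lemma A.3 on coordinates $2,\dots,d$, with bandwidth $\log n/N$. Support $\omega$ on $\{\iota=-1\}$ and divide it by the probability of that event. The units at the mass point add only $Nf(0)^2=o_P(1)$ to the sum in (A.4). Hence the leverage tends to $\ell^\circ$ and the norm of the weights tends to zero, in probability.

By (A.2) and boundedness, it follows that, for $A=[N]$,
$$\|\Pi^0_A-\operatorname{diag}(w1_A)\|_F^2=o_P(n).\tag{A.27}$$
Removing a unit from $A$, or passing from $\Gamma^0$ to $\Gamma$, changes the inverse by a rank-one matrix of norm at most one. So (A.27) holds for both $\Pi_A^0$ and $\Pi_A$, uniformly over sets $A\subseteq[N]$ that omit at most a given $o(n)$ units.

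Exchangeability and (A.8) now give $\Omega\to0$ in Lemma A.1, since $\gamma$ is arbitrary. Hence $EF=o(n)$, and
$$\sum_iE(Z_i-\eta_i)^2\le2E|Z-\bar Z|^2+2\sum_iE\zeta_i=o(n).$$

*Residuals.* There are $e^{o(n)}$ sets $A$ as above. Condition on all covariates except the first. For each $A$, the quantity
$$|\Pi_A^0\tilde m-w\tilde m1_A|+|\Pi_A^0\varsigma-w\varsigma1_A|$$
is a convex, $O(1)$-Lipschitz function of the independent signs $\varsigma_j$. Its conditional mean is $o_P(\sqrt n)$, uniformly in $A$, by (A.27). Talagrand's convex concentration inequality and a union bound show that its maximum over $A$ is $o_P(\sqrt n)$.

Consequently $\varsigma'\Pi_A^0\tilde m=\sum_{j\in A}w_j\iota_j+o_P(n)=o_P(n)$, while $\varsigma'\Pi_A^0\varsigma$ is of order $n$. The Sherman–Morrison formula gives $|\Pi_A\tilde m-w\tilde m1_A|=o_P(\sqrt n)$, uniformly in $A$.

*Conclusion.* Apply this with $N=i$ and $A$ the active set at the start of phase $i$. When $i\in A$, the first direction $u$ satisfies $u'\tilde m=(\Pi_A\tilde m)_i/(\Pi_A)_{ii}$. Earlier phases treat $[i]$ symmetrically. So $i\in A$ with probability tending to one, and $u'\tilde m=\tilde m_i+o_P(1)$.

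All but $o_P(n)$ phases consist of a single step, of size $\pm1+o(1)$. Since $\tilde m_i^2=1$,
$$E(Z'\tilde m)^2=\sum_iE(\delta_i'\tilde m)^2\ge(1-\gamma-o(1))\,n.$$
Letting $\gamma\downarrow0$ completes the proof. ∎
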